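# A Short Proof of Restricted Isometry for Block-Subsampled MIMO-OFDM Training Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the restricted isometry theorem of Shakeri et al. for the distinct block diagonal (DBD) training model. In this model, $n$ row blocks of a $p\times p$ unitary matrix of coherence $\mu$ are drawn at random, and each is compressed to $k$ rows by independent random signs. For $p,S\ge3$, the restricted isometry property of order $S$ and constant $\delta$ is shown to hold with probability at least $1-1/p$ once $nk\ge C\delta^{-2}\mu^2(k+\log p)S\log^2S\log p$, where $C$ is absolute. The proof averages one union bound against an unbiased estimator, and it cites only the inequalities of McDiarmid and Maclaurin. It yields the original theorem with explicit constants, which can be taken absolute when $k\le\log^2p$. Finally, a Hadamard example shows that no absolute constants serve all $k$.**

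## I. Introduction

A sparse multipath channel can be estimated from few pilots when the training matrix has the restricted isometry property (RIP). Shakeri et al. [1] proved an RIP theorem for MIMO-OFDM systems in which $n$ random subcarriers carry independent pilots during $k$ symbols. Their proof extends the case $k=1$ treated in [2]. It combines symmetrization, a Ledoux–Talagrand deviation bound, a transfer between sampling models, and the Rudelson–Vershynin inequality [3]. The last of these holds the main difficulty, and it rests on Dudley's entropy integral and covering number estimates.

Several other arguments are known when single rows are sampled. Dirksen [4] streamlined the approach of [3] through generic chaining. Haviv and Regev [5], building on Bourgain [6], gave an elementary proof. Its short version needs a number of rows proportional to $\delta^{-4}$, and a doubly indexed telescoping sum brings this to $\delta^{-2}$ up to logarithms. Brugiapaglia et al. [7] obtained $\delta^{-2}\mu^2S\log^2(S\mu^2/\delta)\log p$ rows by generic chaining. Recently, Burstein, Iosevich, and Krause [8] used entropic descent to reach $S\log(2S)\log(2ep/S)$ rows for fixed $\delta$ and entries of equal modulus. They prove a dependence of $\delta^{-5}$ up to a logarithm, and remark that more work gives $\delta^{-2}\log(2/\delta)$.

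All these proofs approximate a sparse vector, or its measurements, by members of finite families and then control the approximation error. This leads to the question studied here: *Can the theorem of [1], with its exact $\delta^{-2}$ dependence, be proved with no approximation error to control?*

We show that it can. We write the energy of a block of measurements *exactly* as the mean of a random function drawn from a finite list. One union bound covers the list, and averaging gives the RIP. No nets, telescoping sums, symmetrization, or concentration inequalities for suprema are needed, and blocks are handled as easily as single rows.

The constants in [1] need some care. Its authors note that their theorem does not hold for large $k$, and they attribute this to the proof technique. We show that the obstruction is real: *with absolute constants and unrestricted $k$, the statement is false.* We prove it for every $k$ with an explicit leading constant, and show that the growth of this constant in $k$ is necessary.

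The closest earlier argument is [5]. From it we take the use of Maurey's empirical method [9] at dyadic scales, with the scale chosen by a first threshold crossing. Letting one sample fix the size of another goes back to Stein [10]. Averaging a uniform inequality over a data-dependent distribution is the PAC-Bayesian device, used for quadratic forms in [11]. Lemma 2 is a standard type of self-normalized bound; see [12]. Our counterexample adapts the Kronecker obstruction of Bigot, Boyer, and Weiss [13]. The step that is new, to our knowledge, is to follow the threshold crossing with a product of two fresh sample means. This makes the estimator unbiased and removes the need for chaining.

*Notational Convention:* Matrices and vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^{\mathsf H}$ is the conjugate transpose. We write $\mathbf e_1,\dots,\mathbf e_p$ for the standard basis, $\mathrm j$ for the imaginary unit, and $[m]$ for $\{1,\dots,m\}$. Logarithms are natural.

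## II. Problem Formulation

Let $p=mk'$, $1\le k\le k'$, and $1\le n\le m$. Split a unitary matrix $\mathbf U\in\mathbb C^{p\times p}$ into consecutive row blocks $\mathbf U_1,\dots,\mathbf U_m\in\mathbb C^{k'\times p}$, and put $\mu\triangleq\sqrt p\max_{i,l}|u_{il}|\ge1$. Let $\mathbf R_1,\dots,\mathbf R_m\in\{\pm1\}^{k\times k'}$ have independent Rademacher entries. Independently, let $\Omega$ be a uniformly random $n$-element subset of $[m]$. The DBD matrix is the vertical stack

$$\mathbf A\triangleq\sqrt{\frac{m}{nk}}\,\big[\mathbf R_i\mathbf U_i\big]_{i\in\Omega}\in\mathbb C^{nk\times p}.\tag{1}$$

We write $\mathbf A\in\mathrm{RIP}(S,\delta)$ if $\big|\|\mathbf A\mathbf h\|^2-1\big|\le\delta$ for every unit vector $\mathbf h\in\mathbb C^p$ with at most $S$ nonzero entries.

For integers $p,S\ge3$, $z>1$, and $\delta\in(0,1)$, Theorem 1 of [1] asserts that there are $c_1,c_2>0$ for which

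$$nk\ge c_1z\mu^2S\log^2S\log^3p\tag{2}$$

implies

$$\mathbb P\big[\mathbf A\in\mathrm{RIP}(S,\delta)\big]>1-20\max\big\{e^{-c_2\delta^2z},p^{-1}\big\}.\tag{3}$$

Since $nk\le p$, this has content only if the size of the constants is controlled. The proof in [1] sets $z=(k\varepsilon)^{-2}$ while assuming (2) with $\varepsilon^{-2}$ in place of $z$. The value of $c_1$ that it requires is therefore proportional to $k^2$.

We use two classical facts.

- *McDiarmid's inequality* [14]. If $f$ is a real function of $s$ independent variables, and changing one variable changes $f$ by at most $d$, then $\mathbb P[f>\mathbb Ef+y]\le\exp(-2y^2/(sd^2))$ for $y>0$.
- *Maclaurin's inequality* [15]. If $\alpha_1,\dots,\alpha_m\ge0$, then $\mathbb E_\Omega\prod_{i\in\Omega}\alpha_i\le\big(\frac1m\sum_{i=1}^m\alpha_i\big)^n$.

## III. Restricted Isometry Under the DBD Model

**Theorem 1.** *Let $\mathbf A$ be as in (1), let $p,S\ge3$ be integers, let $\delta\in(0,1)$, and put $C\triangleq10^8$. If*

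$$nk\ge C\delta^{-2}\mu^2(k+\log p)\,S\log^2S\log p,\tag{4}$$

*then $\mathbf A\in\mathrm{RIP}(S,\delta)$ with probability at least $1-1/p$. Consequently, (2) implies (3) for every $k$ and every $z>1$, with*

$$c_1=C\,\frac{k+\log p}{\log^2p},\qquad c_2=1.\tag{5}$$

*In particular, the absolute constants $c_1=2C$ and $c_2=1$ suffice whenever $k\le\log^2p$.*

The constant $C$ has not been optimized. We first treat blocks with bounded columns. Fix $K>0$, and let $\mathcal B$ be the set of complex matrices with $p$ columns, each of norm at most $K$. Let $N$ be the power of two with $S\le N<2S$, and define

$$\mathcal D\triangleq\{1,2,4,\dots,N\},\qquad \mathcal V\triangleq\big\{\pm\sqrt{2S}\,\mathbf e_l,\ \pm\mathrm j\sqrt{2S}\,\mathbf e_l:\ l\in[p]\big\},\qquad L\triangleq K\sqrt{2S}.$$

Thus $|\mathcal V|=4p$, and $\|\mathbf B\mathbf v\|\le L$ for $\mathbf B\in\mathcal B$ and $\mathbf v\in\mathcal V$. An $S$-sparse unit vector satisfies $\|\mathrm{Re}\,\mathbf h\|_1+\|\mathrm{Im}\,\mathbf h\|_1\le\sqrt{2S}$. It therefore lies in the convex hull of $\mathcal V$, so it is the mean of a random element of $\mathcal V$.

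Given three sequences $(\mathbf a_s),(\mathbf b_s),(\mathbf c_s)$ in $\mathcal V$, write $\bar{\mathbf a}_t,\bar{\mathbf b}_t,\bar{\mathbf c}_t$ for the averages of their first $t$ terms. The first sequence selects a sample size:

$$\tau\triangleq\min\big\{t\in\mathcal D:\ \|\mathbf B\bar{\mathbf a}_t\|>2r_t\ \text{ or }\ t=N\big\},\qquad r_t\triangleq3L\sqrt{\frac{\log N}{t}}.$$

The other two estimate the energy. For $t\in\mathcal D$, let $w\in\mathcal V^{3t}$ be the word formed by the first $t$ terms of each sequence, and set

$$g_w(\mathbf B)\triangleq\mathbf 1\{\tau=t\}\cdot\mathrm{Re}\big[(\mathbf B\bar{\mathbf b}_t)^{\mathsf H}(\mathbf B\bar{\mathbf c}_t)\big].\tag{6}$$

Whether $\tau=t$ is decided by $\mathbf B$ and $\mathbf a_1,\dots,\mathbf a_t$. Hence $g_w$ is a bounded function on $\mathcal B$ determined by the word $w$ alone.

**Lemma 1.** *Let $\mathbf v$ be a random element of $\mathcal V$ with mean $\mathbf h$, and let $w_t$ consist of $3t$ independent copies of $\mathbf v$. Put $M\triangleq1400K^2S\log S$. Then, for every $\mathbf B\in\mathcal B$,*

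$$\sum_{t\in\mathcal D}\mathbb E\,g_{w_t}(\mathbf B)=\|\mathbf B\mathbf h\|^2,\qquad \sum_{t\in\mathcal D}t\,\mathbb E\,g_{w_t}(\mathbf B)^2\le M\Big(\|\mathbf B\mathbf h\|^2+\frac{\mathbb E\|\mathbf B\mathbf v\|^2}{2S}\Big).\tag{7}$$

*Proof:* Take all the words $w_t$ from three independent sequences of independent copies of $\mathbf v$. Write $\theta\triangleq\|\mathbf B\mathbf h\|\le L$ and $\nu\triangleq\mathbb E\|\mathbf B\mathbf v\|^2\le L^2$.

The variables $\tau,\bar{\mathbf b}_t,\bar{\mathbf c}_t$ are independent, so $\mathbb E\,g_{w_t}(\mathbf B)=\mathbb P[\tau=t]\,\theta^2$. Summing over $t$ gives the identity in (7). Moreover, $\mathbb E\|\mathbf B\bar{\mathbf b}_t\|^2\le\theta^2+\nu/t$, and likewise for $\bar{\mathbf c}_t$. By Cauchy–Schwarz and independence,

$$\sum_{t\in\mathcal D}t\,\mathbb E\,g_{w_t}(\mathbf B)^2\le\mathbb E\big[\tau(\theta^2+\nu/\tau)^2\big]\le2\theta^2\,\mathbb E[\tau\theta^2]+2L^2\nu\,\mathbb E[1/\tau].\tag{8}$$

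The variable $\|\mathbf B(\bar{\mathbf a}_t-\mathbf h)\|$ has mean at most $L/\sqrt t$, and it changes by at most $2L/t$ when one letter changes. Since $\log N\ge1$, McDiarmid's inequality with $y=2L\sqrt{(\log N)/t}$ shows that it exceeds $r_t$ with probability at most $N^{-2}$. So, outside an event of probability at most $1/N$, we have $\|\mathbf B(\bar{\mathbf a}_t-\mathbf h)\|\le r_t$ for all $t\in\mathcal D$. In that case:

- If $\tau>1$, there was no crossing at $\tau/2$, so $\theta\le3r_{\tau/2}$. Thus $\tau\theta^2\le162L^2\log N$, which also holds if $\tau=1$.
- If $\tau<N$, there was a crossing at $\tau$, so $\theta>r_\tau$. Thus $1/\tau\le\theta^2/L^2+1/N$, which also holds if $\tau=N$.

On the exceptional event we use $\tau\theta^2\le NL^2$ and $1/\tau\le1$. Altogether,

$$\mathbb E[\tau\theta^2]\le163L^2\log N,\qquad\mathbb E[1/\tau]\le\theta^2/L^2+2/S.$$

Hence (8) is at most $328L^2\theta^2\log N+4L^2\nu/S$. The inequality in (7) follows from $L^2=2K^2S$ and $\log N\le2\log S$. ∎

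Now let $\mathbf B_1,\dots,\mathbf B_m$ be independent random elements of $\mathcal B$, independent of $\Omega$. For a bounded measurable $g:\mathcal B\to\mathbb R$, define the sample and population averages

$$\langle g\rangle_\Omega\triangleq\frac1n\sum_{i\in\Omega}g(\mathbf B_i),\qquad\langle g\rangle\triangleq\frac1m\sum_{i=1}^m\mathbb E\,g(\mathbf B_i).$$

**Lemma 2.** *For any such $g$ and any $\lambda,u>0$, with probability at least $1-2e^{-u}$,*

$$\big|\langle g\rangle_\Omega-\langle g\rangle\big|\le\frac\lambda2\big(\langle g^2\rangle_\Omega+\langle g^2\rangle\big)+\frac{u}{\lambda n}.$$

*Proof:* For real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $e^y\le1+y+y^2/2$ for $y\le0$. Let $\alpha_i\triangleq\mathbb E\exp\big(\lambda g(\mathbf B_i)-\lambda^2g(\mathbf B_i)^2/2\big)$. Independence and Maclaurin's inequality give

$$\mathbb E\,e^{n(\lambda\langle g\rangle_\Omega-\lambda^2\langle g^2\rangle_\Omega/2)}=\mathbb E_\Omega\prod_{i\in\Omega}\alpha_i\le\Big(1+\lambda\langle g\rangle+\frac{\lambda^2}2\langle g^2\rangle\Big)^n\le e^{n(\lambda\langle g\rangle+\lambda^2\langle g^2\rangle/2)}.$$

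Apply Markov's inequality, and repeat with $-g$. ∎

**Lemma 3.** *Write $q_{\mathbf h}(\mathbf B)\triangleq\|\mathbf B\mathbf h\|^2$, and suppose $\langle q_{\mathbf h}\rangle\le1$ for all unit vectors $\mathbf h$. If $\varepsilon\in(0,1)$ and $n\ge10^6\varepsilon^{-2}K^2S\log^2S\log p$, then, with probability at least $1-2/(3p)$,*

$$\Delta\triangleq\sup\big\{|\langle q_{\mathbf h}\rangle_\Omega-\langle q_{\mathbf h}\rangle|:\ \mathbf h\text{ is an $S$-sparse unit vector}\big\}\le\varepsilon.$$

*Proof:* Put $\lambda\triangleq\varepsilon/(6M)$ and $u\triangleq4\log(4p)$. For every $t\in\mathcal D$ and $w\in\mathcal V^{3t}$, apply Lemma 2 to $g_w$ with parameters $t\lambda$ and $tu$. The total failure probability is at most

$$\sum_{t\ge1}2(4p)^{3t}(4p)^{-4t}=\frac2{4p-1}\le\frac2{3p}.$$

Fix an outcome with no failure. Then, for all these $t$ and $w$,

$$\big|\langle g_w\rangle_\Omega-\langle g_w\rangle\big|\le\frac{\lambda t}2\big(\langle g_w^2\rangle_\Omega+\langle g_w^2\rangle\big)+\frac u{\lambda n}.\tag{9}$$

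Given an $S$-sparse unit vector $\mathbf h$, choose a random $\mathbf v\in\mathcal V$ with mean $\mathbf h$. Average (9) over the random word $w=w_t$ of Lemma 1, sum over $t\in\mathcal D$, and use (7).

The vectors $\mathbf h$ and $\mathbf v/\sqrt{2S}$ are both $S$-sparse unit vectors, and every such vector $\mathbf x$ satisfies $\langle q_{\mathbf x}\rangle_\Omega+\langle q_{\mathbf x}\rangle\le2+\Delta$. We therefore obtain

$$\big|\langle q_{\mathbf h}\rangle_\Omega-\langle q_{\mathbf h}\rangle\big|\le\lambda M(2+\Delta)+\frac{|\mathcal D|\,u}{\lambda n}.$$

Since $|\mathcal D|\le4\log S$ and $u\le10\log p$, the last term is at most $\varepsilon/2$. Taking the supremum over $\mathbf h$ gives $\Delta\le\frac\varepsilon6(2+\Delta)+\frac\varepsilon2$. As $\Delta$ is finite and $\varepsilon<1$, this forces $\Delta\le\varepsilon$. ∎

*Proof of Theorem 1:* Put $\mathbf G_i\triangleq\sqrt{m/k}\,\mathbf R_i\mathbf U_i$. For a unit vector $\mathbf h$,

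$$\|\mathbf A\mathbf h\|^2=\frac1n\sum_{i\in\Omega}\|\mathbf G_i\mathbf h\|^2,\qquad\frac1m\sum_{i=1}^m\mathbb E\|\mathbf G_i\mathbf h\|^2=1,\qquad\|\mathbf G_i\mathbf h\|^2\le p.\tag{10}$$

The second relation uses $\mathbb E[\mathbf R_i^{\mathsf H}\mathbf R_i]=k\mathbf I$. The third uses that $\mathbf R_i$ has squared Frobenius norm $kk'$.

We next bound the columns of $\mathbf G_i$. Let $\boldsymbol\rho$ be a Rademacher vector, $\mathbf y$ a real unit vector, and $\gamma$ an independent standard normal variable. Since $\cosh x\le e^{x^2/2}$,

$$\mathbb E\,e^{|\boldsymbol\rho^\top\mathbf y|^2/4}=\mathbb E\,e^{\gamma\boldsymbol\rho^\top\mathbf y/\sqrt2}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2.$$

The same bound holds for complex unit $\mathbf y$, because $|\boldsymbol\rho^\top\mathbf y|^2$ is then a convex combination of two such real squares. Multiplying over the $k$ rows of $\mathbf R_i$ and using Markov's inequality,

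$$\mathbb P\big[\|\mathbf R_i\mathbf y\|^2>16(k+\log p)\big]\le2^{k/2}e^{-4k}p^{-4}\le p^{-4}.$$

Each column of $\mathbf U_i$ has squared norm at most $k'\mu^2/p=\mu^2/m$. With $K^2\triangleq16\mu^2(k+\log p)/k$, a union bound over the columns gives $\mathbb P[\mathbf G_i\notin\mathcal B]\le p^{-3}$.

Let $\mathbf B_i\triangleq\mathbf G_i\mathbf 1\{\mathbf G_i\in\mathcal B\}$. By (10), $1-p^{-2}\le\langle q_{\mathbf h}\rangle\le1$ for every unit $\mathbf h$. Condition (4) lets us apply Lemma 3 with $\varepsilon=\delta/2$. It also gives $\delta^{-2}\le n\le p$, whence $p^{-2}\le\delta/2$.

Except with probability $2/(3p)+mp^{-3}\le1/p$, both $\Delta\le\delta/2$ and $\mathbf B_i=\mathbf G_i$ for all $i$. Then $\big|\|\mathbf A\mathbf h\|^2-1\big|\le\delta/2+p^{-2}\le\delta$ for every $S$-sparse unit $\mathbf h$. This proves the first assertion.

Finally, take the constants in (5). If $z\le\delta^{-2}$, the right side of (3) is negative. Otherwise (2) implies (4), and (3) follows. If $k\le\log^2p$, the value of $c_1$ in (5) is at most $2C$. ∎

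### A. Discussion

The proof rests on the factor $t$ in (7). There are $(4p)^{3t}$ words at scale $t$, so the union bound costs about $t\log p$. The stopping rule makes the second moment at that scale smaller by the matching factor $1/t$. Since the estimator is unbiased, the scales can end near $S$ however small $\delta$ is.

Lemma 3 also covers ordinary row sampling. Take $m=p$, let $\mathbf B_i$ be $\sqrt p$ times the $i$th row of $\mathbf U$, and set $K=\mu$. Then $10^6\delta^{-2}\mu^2S\log^2S\log p$ distinct random rows give the RIP with probability at least $1-1/p$, with neither $\delta$ nor $\mu$ inside a logarithm. For fixed $\delta$ and $\mu=1$, the bound of [8] is smaller.

For channel estimation, consider $N_0$ subcarriers, $N_T$ transmit antennas, and Rademacher pilots on $N_f$ random subcarriers during $N_t\le N_T$ symbols. Pad the channel with zeros to $N_0$ taps. Then $\mathbf U$ is a Kronecker product of two unitary DFT matrices, with $\mu=1$, $p=N_0N_T$, $n=N_f$, and $k=N_t$. Condition (4) reads

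$$N_fN_t\ge C\delta^{-2}(N_t+\log p)\,S\log^2S\log p.$$

For $N_t\le\log p$, this is, up to a factor of two, a condition on the total number of pilots. For larger $N_t$, it is a condition on $N_f$.

## IV. Necessity of the Dependence on Block Size

For a Kronecker product, sampling blocks amounts to sampling rows of the first factor, however many measurements each block supplies [13]. The next theorem uses this to bound the constants in (2) and (3) from below.

**Theorem 2.** *Let $r\ge3$ be an integer, $m=k'=2^r$, $p=4^r$, $n=r-1$, and $1\le k\le2^r$. Let $\mathbf U=\mathbf H\otimes\mathbf H$, where $\mathbf H$ is the normalized Walsh–Hadamard matrix of order $2^r$. Then $\mu=1$, and every realization of $\mathbf A$ has two equal columns. If, for this model and $S=3$, a pair $c_1,c_2>0$ makes (2) imply (3) for all $z>1$ and $\delta\in(0,1)$, then*

$$c_1\Big(1+\frac{16}{c_2}\Big)>\frac{k}{8\log^2p}.\tag{11}$$

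*Proof:* Restricted to the rows in $\Omega$, the $2^r$ columns of $\mathbf H$ show at most $2^{r-1}$ sign patterns. So there are $l\ne l'$ with $H_{il}=H_{il'}$ for all $i\in\Omega$. Since $\mathbf U_i(\mathbf e_l\otimes\mathbf e_1)=H_{il}\mathbf H\mathbf e_1$, the columns of $\mathbf A$ indexed by $(l,1)$ and $(l',1)$ coincide. Hence $\mathbf A$ never belongs to $\mathrm{RIP}(3,1/2)$.

Take $\delta=1/2$ and $z=1+16/c_2$. The right side of (3) is positive, because $20e^{-4}<1$ and $p\ge64$. So (2) must fail, that is,

$$(r-1)k<3c_1z(\log 3)^2\log^3p.$$

Substituting $r-1\ge2r/3=2\log p/(3\log4)$ gives (11). ∎

With $k=\sqrt p$, the right side of (11) is unbounded, so no absolute constants serve all $k$. Moreover, suppose that $c_2=1$ and that $c_1$ depends only on $k$ and $p$. Then the value in (5) is optimal up to an absolute factor whenever $p\ge64$ is a power of four and $\log p\le k\le\sqrt p$.

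## V. Conclusion

We proved the RIP theorem for the DBD model from an unbiased estimator, a scalar exponential inequality, and a union bound. The argument gives explicit constants for every block size $k$, and absolute constants for $k\le\log^2p$. A Hadamard example shows that absolute constants are impossible when $k/\log^2p$ is unbounded. It remains open whether the method can also remove a factor of $\log S$, as [8] does for single rows at fixed distortion.
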